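# On Feature Learning with Adam: Two-layer Transformers Beyond the Generative Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of transformer training often replace Adam by sign gradient descent and consider data that gradient descent also learns. We study Adam itself, with both moment estimates, and identify features that it learns and rotation-equivariant optimizers cannot. Consider any balanced binary task with bounded second moments in which only $k$ of the $d$ input coordinates are individually dependent on the label. We prove that Adam, training a two-layer transformer in two stages, finds these coordinates and competes with every bounded Lipschitz function of them. The dependence need not appear in any low-order moment. For a fixed light-tailed law of the $k$ coordinates and the label, $O(d)$ samples suffice at any fixed batch size, including with Adam's default moment parameters. This covers coordinate-aligned Gaussian single-index targets of every generative exponent. With batch size one and any fixed positive dropout rate, the cost is also polynomial in the frequency of the target. Under a standard lattice assumption, no polynomial-time rotation-equivariant method, such as SGD, Muon or Shampoo, has this guarantee at any width or depth. The main tool is an inverse inequality that bounds the asymmetry of the gradient distribution by the mean Adam update.

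## 1 Introduction

Adam (Kingma & Ba, 2015) is the usual optimizer for transformers, but little is proved about the features it learns. Li et al. (2025) followed its surrogate, sign gradient descent (SignGD), through the training of a two-layer transformer. Their data are linearly separable, with the signal in one coordinate. They proved that SignGD memorizes noise, and observed that gradient descent generalizes better. Two questions remain: what does Adam itself learn, and can it learn something that gradient descent cannot?

For gradient descent there is a developed theory. When a label depends on one direction of a Gaussian input, the *information exponent* governs the sample complexity of online SGD (Ben Arous et al., 2021). Statistical query and low-degree algorithms need about $d^{k^\star/2}$ samples to find a random direction, where $k^\star$ is the *generative exponent* (Damian et al., 2024). Rotation-equivariant optimizers gain nothing when the direction is a coordinate axis. Adam is not rotation-equivariant, and we show that it exploits this alignment for every generative exponent.

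**Our contributions.**

- We characterize the coordinates that Adam detects in our model. Under a mild tail condition, its mean update detects a coordinate if and only if that coordinate is not independent of the label (Theorem 3.3).
- We prove a test-loss guarantee for the last iterate, with no Gaussian or product assumption on the input (Theorem 3.4). For a fixed target, the sample complexity is linear in $d$ (Corollary 3.5).
- We deduce that Adam learns, in polynomial time, a class that no efficient rotation-equivariant algorithm can learn unless worst-case lattice problems are easy for quantum computers (Corollary 3.6).

**Table 1: Overview of the analysis.**

| Part | Behavior | Results |
|---|---|---|
| Drift | The mean Adam update responds to any asymmetry of the gradient. | Lemma 4.1 |
| Stage I | The value vectors come to span the relevant coordinates. | Lemmas 4.2, 4.3 |
| Stage II | The second layer fits a function of those coordinates. | Lemmas 4.4, 4.5 |

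**Technical novelties.** We do not approximate Adam by SignGD. As a function of the stability constant, its mean update is a Stieltjes transform. We invert this transform with only a polynomial loss, and then remove momentum by an exact identity. Random output weights give the heads different effective stability constants. Random input offsets turn dependence on the label into asymmetry of the gradient.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{L^2}$ for the root mean square of a random variable. The letter $C$ denotes an absolute constant that may change between lines. The letter $C'$ may also depend on the constant $C_1$ of Condition 3.1. The loss is $\ell(t)=\log(1+e^{-t})$, and the test loss is $L_{\mathcal D}(f)=\mathbb E\,\ell(yf(X))$.

**Data model.**

**Definition 2.1.** An example $(X,y)\sim\mathcal D$ consists of tokens $X=[x^{(1)},\dots,x^{(L)}]\in\mathbb R^{d\times L}$ and a label $y\in\{\pm1\}$. We assume that $\mathbb P(y=1)=1/2$ and that $\|\mathbb E\,x^{(l)}x^{(l)\top}\|\le R^2$ for each $l$. Let $z=\frac1L\sum_l x^{(l)}$ be the mean token. The *relevant set* is
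$$J=\{j\in[d]: z_j\text{ is not independent of }y\},\qquad k=|J|\ge1.$$

**Remarks on data assumptions.** Tokens and coordinates may be discrete or continuous, and may depend on each other arbitrarily. The learner does not know $J$. The distribution of Li et al. (2025) is a special case with $J=\{1\}$.

**Two-layer transformers.** The first layer has $H$ softmax attention heads. Head $h$ has trainable parameters $W_{Q,h},W_{K,h}\in\mathbb R^{m_k\times d}$ and $v_h\in\mathbb R^d$, and a fixed input offset $p_h\in\mathbb R^d$. Its pooled output is
$$o_h(X)=\langle v_h,\ \tilde z_h(X)+p_h\rangle,\qquad \tilde z_h(X)=\frac1L\sum_{l=1}^L X\,\mathrm{softmax}\big(X^\top W_{K,h}^\top W_{Q,h}x^{(l)}\big).$$
The second layer is a linear head plus a feed-forward branch:
$$f(X)=\langle w,o(X)\rangle+\frac1m\sum_{n=1}^m a_n\cos\big(\langle u_n,o(X)\rangle+b_n\big).$$
The weights $w,u_n,b_n$ are random and fixed. The vector $a$ is trainable and starts at zero.

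**Training algorithm.** Each step uses the mean loss on $B$ fresh examples. A scalar parameter with gradients $g_1,g_2,\dots$ moves at step $t$ by minus its learning rate times $\hat U_t(g;\varepsilon)$, where
$$\hat U_t(g;\varepsilon)=\frac{\hat{\mathsf m}_t(g)}{\hat{\mathsf r}_t(g)+\varepsilon},\qquad
\hat{\mathsf m}_t=\frac{1-\beta_1}{1-\beta_1^t}\sum_{i=0}^{t-1}\beta_1^ig_{t-i},\qquad
\hat{\mathsf r}_t^2=\frac{1-\beta_2}{1-\beta_2^t}\sum_{i=0}^{t-1}\beta_2^ig_{t-i}^2 .$$
This is standard Adam. We allow any $\varepsilon>0$ and any $0\le\beta_1<\sqrt{\beta_2}<1$, and set
$$A=\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2}.$$

Training lasts $T=T_1+T_2$ steps. The attention parameters have learning rate $\eta$ throughout. The learning rate of $a$ is zero in Stage I ($t\le T_1$) and $\eta_a$ in Stage II. Stage I may use head dropout: on each example, each $o_h$ is multiplied by an independent Bernoulli$(q)$ variable. The choice $q=1$ means no dropout. No parameter or moment estimate is ever reset.

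## 3 Main Results

One integer $\Lambda$ controls the complexity of the target and the accuracy.

**Condition 3.1.** Let $C_1\ll C_2\ll\dots\ll C_5$ be sufficiently large absolute integer constants, chosen in this order.

1. **[Complexity]** $\Lambda$ exceeds a large absolute constant and each of $k,R,B,A,\frac1q,\frac1{1-\beta_1},\frac1{1-\beta_2}$.
2. **[Widths]** $H=\Lambda^{C_1}$ and $m=\lceil(1+1/\varepsilon)\Lambda^{C_4k}\rceil$.
3. **[Training time]** $T_1=d\Lambda^{C_4k}$ and $T_2=\Lambda^{(C_2+C_3)k}$.
4. **[Learning rates]** $\eta=Z^{-C_5}$ with $Z=Lm_kT(1+\varepsilon)$, and $\eta_a=\alpha m\varepsilon$ with $\alpha=\Lambda^{-C_3k}$.
5. **[Initialization]** All entries are independent. Those of $W_{Q,h},W_{K,h},v_h$ are $N(0,\eta^2)$. Those of $p_h$, $w$ and $u_n$ are centered Gaussians with standard deviations $\Lambda$, $2B\varepsilon\Lambda$ and $1/(\eta T_1)$, respectively. Each $b_n$ is uniform on $[0,2\pi]$.

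**Remarks on Condition 3.1.** The initialization is rotation-invariant and carries no information about $J$. Training uses at most $d\Lambda^{O(k)}$ examples. Its running time is polynomial in $d,L,m_k,\Lambda^k$ and $1/\varepsilon$.

### 3.1 Training Dynamics Analysis: Which Coordinates Adam Detects

For a sequence $(g_t)_{t\in\mathbb Z}$, define the stationary quantities
$$\mathsf m_t=(1-\beta_1)\sum_{i\ge0}\beta_1^ig_{t-i},\qquad \mathsf r_t^2=(1-\beta_2)\sum_{i\ge0}\beta_2^ig_{t-i}^2,\qquad U_t(g;\tau)=\frac{\mathsf m_t}{\mathsf r_t+\tau}.$$
The *drift* of a square-integrable random variable $G$ is $D(\tau)=\mathbb E\,U_0(g;\tau)$, where the $g_t$ are independent copies of $G$.

In Stage I, the gradient of coordinate $j$ of a value vector is, up to a fixed factor and a negligible error,
$$G=\sum_{i=1}^B\chi_i\,y_i\,(z_{i,j}+p).\tag{1}$$
Here $p$ is the corresponding entry of the offset and the $\chi_i$ are the dropout variables. Let $D_j(p,\tau)$ be the drift of (1). It depends on $\mathcal D$ only through the law of $(z_j,y)$.

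**Definition 3.2.** Coordinate $j$ is *$\Lambda$-visible* if $|D_j(p,\tau)-D_j(p',\tau)|\ge1/\Lambda$ for some $p,p'\in[-\Lambda,\Lambda]$ and $\tau\in[1/\Lambda,\Lambda]$.

Visibility is preserved when $\Lambda$ increases.

**Theorem 3.3.**

1. **[Characterization]** Fix any $B\ge1$ and $q\in(0,1]$. If $j\notin J$, then $D_j\equiv0$. If $j\in J$ and $\mathbb E\,e^{c|z_j|}<\infty$ for some $c>0$, then $j$ is $\Lambda$-visible for some finite $\Lambda$.
2. **[Rate]** Let $B=1$ and $\Gamma\ge\max\{8,R,A,\frac1q,\frac1{1-\beta_1},\frac1{1-\beta_2}\}$. Suppose that $|\mathbb E[y\,e^{\mathrm i\omega z_j}]|\ge1/\Gamma$ for some $|\omega|\le\Gamma$. Then $j$ is $\Lambda$-visible whenever
$$\Lambda\ \ge\ \Gamma^{C}\cdot\min\Big\{\Gamma,\frac1{1-q}\Big\}^{C\log\Gamma/\log(1/\beta_2)}.$$

Every relevant coordinate satisfies the hypothesis of part 2 for some $\Gamma$. For fixed $\beta_2$, the bound is polynomial in $\Gamma$ at any fixed positive dropout rate, and is $\exp(O(\log^2\Gamma))$ without dropout. When $q\le1-\beta_2$, its degree is an absolute constant.

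By comparison, the mean of (1) is $Bq\,\mathbb E[yz_j]$. In the same regime, the mean SGD step sees only this linear correlation.

### 3.2 Convergence and Generalization Analysis: Learning Every Function of the Detected Coordinates

Let $\mathcal G_\Lambda$ be the class of $\Lambda$-Lipschitz functions $g:\mathbb R^J\to[-\Lambda,\Lambda]$.

**Theorem 3.4.** Suppose that Condition 3.1 holds and every $j\in J$ is $\Lambda$-visible. Then, with probability at least $1-1/\Lambda$, the last iterate satisfies
$$L_{\mathcal D}(f^{(T)})\le\inf_{g\in\mathcal G_\Lambda}\mathbb E\,\ell\big(y\,g(z_J)\big)+\frac1\Lambda .$$

**Corollary 3.5.** Fix $\beta_1,\beta_2,\varepsilon,B,q,R$ and $\delta>0$. Fix also the law of $(z_J,y)$, with an exponential moment for each relevant coordinate. There is a $\Lambda$, independent of $d$, such that the following holds for every $\mathcal D$ in Definition 2.1 with this marginal. Adam uses $O(d)$ examples and, with probability at least $1-\delta$, its classification error exceeds that of the best classifier based on $z_J$ by at most $\delta$.

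**The generative exponent affects only the constant.** Take $L=1$, a standard Gaussian token, and a balanced label that depends only on $z_j$. Its generative exponent $k^\star$ is the smallest $n\ge1$ for which the Hermite polynomial $\mathrm{He}_n$ satisfies $\mathbb E[\mathrm{He}_n(z_j)\mid y]\ne0$. This can be arbitrarily large: let $\mathbb E[y\mid z_j]$ be a nonzero bounded function orthogonal to all polynomials of low degree. Corollary 3.5 reaches the Bayes error, up to $\delta$, with $O(d)$ examples for every such target. No dropout is needed.

**Rotation-equivariant optimizers cannot match Adam.** A learner is *rotation-equivariant* if the law of its prediction is unchanged when one orthogonal matrix is applied to all training and test tokens. Suppose that tokens enter a network only through Gaussian-initialized matrices, possibly after isotropic Gaussian offsets. Rotating the tokens then multiplies these matrices and their gradients on the right by an orthogonal matrix. SGD, momentum, norm clipping, Muon and Shampoo commute with this operation. They are therefore equivariant on all such networks, including ours.

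**Corollary 3.6.** Fix $L,m_k,\beta_1,\beta_2,\varepsilon$ and $\delta>0$. Let the tokens be independent $N(0,I_d)$, and let
$$y=\operatorname{sgn}\sin\big(2\pi(\sqrt{dL}\,z_j+\xi)\big),\qquad \xi\sim N(0,1/d),$$
where $j$ is unknown and $\xi$ is independent of $X$.

1. With $B=1$ and any fixed $q<1$, Adam reaches error at most $\delta$ with probability at least $1-\delta$ in time $\mathrm{poly}(d)$, for all large $d$. Without dropout, time $d^{O(\log d)}$ suffices.
2. Suppose that a polynomial-time rotation-equivariant learner has expected error at most $\frac12-d^{-c}$ for some $c$ and all large $d$. Then the lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.

Part 2 allows any number of passes and any tuning, within polynomial time.

**Relation to noise memorization.** Li et al. (2025) reuse a sample much smaller than $d$. Coordinatewise normalization then amplifies noise coordinates that belong to single examples. With fresh examples those contributions cancel, and the same normalization exposes dependence that the mean gradient misses.

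## 4 Proof Sketch

This section states the main lemmas. Complete proofs are in Appendices B–D. Lemmas 4.2–4.5 assume the hypotheses of Theorem 3.4.

### 4.1 The Drift Detects Every Asymmetry of the Gradient

For a square-integrable $G$ and $s>0$, define
$$M(s)=\mathbb E\,e^{-sG^2},\qquad W(s)=\mathbb E\big[Ge^{-sG^2}\big],\qquad \Pi(s)=\prod_{i\ge0}M(\beta_2^is).$$
Jensen's inequality gives $\Pi(s)\ge\exp(-s\,\mathbb EG^2/(1-\beta_2))>0$.

**Lemma 4.1 (Inverse inequality).** For every $s>0$,
$$\sqrt s\,|W(s)|\,\Pi(\beta_2s)\le\frac{240A}{1-\beta_1}\Big(\sup_{\tau\ge\sqrt{(1-\beta_2)/s}}|D(\tau)|\Big)^{1/9}.$$
Moreover, $D\equiv0$ if and only if $G$ and $-G$ have the same law.

The quantity $W(s)$ measures asymmetry within distance about $s^{-1/2}$ of zero. Varying $p$ in (1) moves this window across the distribution of $z_j$.

### 4.2 Stage I. The Value Vectors Span the Relevant Coordinates

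Head $h$ has the effective stability constant $\tau_h=2B\varepsilon/|w_h|$. Define $\mathbf d_h\in\mathbb R^d$ by
$$\mathbf d_{h,j}=\operatorname{sgn}(w_h)\,D_j(p_{h,j},\tau_h).$$
By Theorem 3.3, this vector is supported on $J$. Let $\mathbf D\in\mathbb R^{H\times k}$ have the restrictions of the $\mathbf d_h$ to $J$ as its rows.

**Lemma 4.2 (End of Stage I).** With probability $1-O(\Lambda^{-2})$,
$$v_h^{(T_1)}=\eta T_1(\mathbf d_h+\mathbf e_h),\qquad \sum_h\|\mathbf e_h\|^2\le\Lambda^{C'}d/T_1 .$$

**Lemma 4.3 (Spanning).** With probability $1-O(\Lambda^{-2})$, we have $\Lambda^7I\preceq\mathbf D^\top\mathbf D\preceq HkA^2I$.

The attention output is therefore close to an injective affine function of $z_J$.

### 4.3 Stage II. The Second Layer Fits the Target

Let $\bar o_h(X)=\langle v_h^{(T_1)},z+p_h\rangle$. Define the reference features and their risk by
$$\Phi(X)=m^{-1/2}\big(\cos(\langle u_n,\bar o(X)\rangle+b_n)\big)_{n\le m},\qquad \mathcal R(\theta)=\mathbb E_{X,y}\,\ell\big(y\langle\theta,\Phi(X)\rangle\big).$$

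**Lemma 4.4 (Approximation).** Fix $g\in\mathcal G_\Lambda$. With probability $1-O(\Lambda^{-2})$, there is a $\theta^\star$ with $\|\theta^\star\|\le\Lambda^{C'k}$ and $\mathcal R(\theta^\star)\le\mathbb E\,\ell(yg(z_J))+O(\Lambda^{-2})$.

**Lemma 4.5 (End of Stage II).** With probability $1-O(\Lambda^{-2})$, every $\theta^\star\in\mathbb R^m$ satisfies
$$L_{\mathcal D}(f^{(T)})\le\mathcal R(\theta^\star)+\tfrac12\Lambda^{-C_2k}\|\theta^\star\|^2+O(\Lambda^{-2}).$$

Adam's steps are bounded, so the features move little during this short stage. The gradients of $a$ are far below $\varepsilon$, so $a$ tracks gradient descent on the convex function $\mathcal R$.

## 5 Conclusion and Limitations

Adam's normalization performs a nonparametric test of dependence on each input coordinate. A two-layer transformer can use this test to learn sparse targets from linearly many samples, whatever their generative exponent. Under a lattice assumption, the choice between Adam and a rotation-equivariant optimizer changes what is learnable in polynomial time.

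**Limitations.** Queries and keys are trained, but attention stays nearly uniform, and feature learning occurs in the values. The proof uses balanced labels, per-head offsets, a cosine activation, chosen initialization scales and a two-stage schedule. Coordinates that matter only jointly, as in a parity, have zero drift and are not covered. The explicit rate requires $B=1$, and its exponent is very large when $\beta_2$ is close to one and dropout is light. We do not claim that this mechanism accounts for Adam's advantage on language data.

# Appendix

## A Detailed Related Work

**Understanding Adam.** Zou et al. (2023) and Li et al. (2025) show how sign-like updates memorize sparse noise. Vasudeva et al. (2025) give Gaussian data on which Adam learns a richer decision boundary than gradient descent. Gronich & Vardi (2026) study its margin bias. Polynomial speedups of sign methods are known for bigram and linear models (Kunstner & Bach, 2025; Benhaim et al., 2026; Kim et al., 2026). Xie et al. (2025) relate Adam's performance to the coordinate basis. Our results concern which classes of targets can be learned efficiently.

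**The bias of Adam.** Reddi et al. (2018) showed that stochastic Adam can move against the mean gradient. Our drift is, up to sign, the Adam vector field of Dereich & Jentzen (2024). Dereich et al. (2025) connect convergence to symmetry of the data for a class of quadratic problems, which is the closest precedent for Lemma 4.1. These works treat the bias as an optimization error. We bound it from below for arbitrary gradient laws and use it to learn features.

**Single-index and sparse models.** Data reuse lets SGD improve on the information exponent (Arnaboldi et al., 2024; Lee et al., 2024). Barzilai & Shamir (2026) prove lower bounds for unmodified SGD, including on periodic targets. Procedures designed for sparsity can avoid the $d^{k^\star/2}$ cost. Examples are marginal screening (Fan & Lv, 2008; Mai & Zou, 2013) and the modified gradient method of Chen et al. (2026). Our contribution is that the ordinary Adam update performs such screening.

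**Borrowed techniques.** Two-stage training is common in feature learning theory, for example in Damian et al. (2022). The approximation step uses random Fourier features (Rahimi & Recht, 2008). The auxiliary sequence for momentum follows Ghadimi et al. (2015). Lower bounds from equivariance go back to Ng (2004), and were combined with cryptographic assumptions by Shamir (2018) and Abbe & Boix-Adserà (2022). The hardness of periodic targets is due to Bruna et al. (2021) and Song et al. (2021).

## B Preliminary Lemmas

**Lemma B.1.** For both the stationary and the bias-corrected quantities, $|\mathsf m_t|\le A\mathsf r_t$. Moreover,
$$|U_t|\le A,\qquad |\partial_\tau U_t|\le\frac A\tau,\qquad |U_t(g;\tau)-U_t(g';\tau)|\le\frac{2A\,\mathsf r_t(g-g')}{\mathsf r_t(g')+\tau}.$$

*Proof.* By Cauchy–Schwarz,
$$\Big|\sum_i\beta_1^ig_{t-i}\Big|\le(1-\beta_1^2/\beta_2)^{-1/2}\Big(\sum_i\beta_2^ig_{t-i}^2\Big)^{1/2}.$$
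The prefactor in $\mathsf m_t$ is at most $1$, and that in $\mathsf r_t^2$ is at least $1-\beta_2$. This proves $|\mathsf m_t|\le A\mathsf r_t$ and the next two bounds. For the last bound, write
$$U_t(g)-U_t(g')=\frac{\mathsf m_t(g-g')+U_t(g)\,(\mathsf r_t(g')-\mathsf r_t(g))}{\mathsf r_t(g')+\tau}$$
and use that $\mathsf r_t$ is a seminorm. ∎

**Lemma B.2.** Let the $g_t$ be independent copies of $G$, and put $\rho=\|G\|_{L^2}/(\tau(1-\beta_2))$. Then
$$\mathbb E\Big(\frac1{T_1}\sum_{t=1}^{T_1}\hat U_t(g;\tau)-D(\tau)\Big)^2\le\frac{CA^2(1+\rho)^2}{T_1}.$$

*Proof.* The weights in $\hat{\mathsf m}_t$ and $\mathsf m_t$ differ by $2\beta_1^t$ in $\ell_1$. Those in $\hat{\mathsf r}_t^2$ and $\mathsf r_t^2$ differ by $2\beta_2^t$. Since $|\hat{\mathsf r}_t-\mathsf r_t|^2\le|\hat{\mathsf r}_t^2-\mathsf r_t^2|$ and $\beta_1\le\sqrt{\beta_2}$,
$$\|\hat U_t-U_t\|_{L^2}\le\frac{\|\hat{\mathsf m}_t-\mathsf m_t\|_{L^2}+A\|\hat{\mathsf r}_t-\mathsf r_t\|_{L^2}}{\tau}\le\frac{4A\beta_2^{t/2}\|G\|_{L^2}}\tau .$$
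These bounds sum over $t\ge1$ to at most $8A\rho$. Since $\hat U_t$ is independent of $U_0$, we also have $|\mathrm{Cov}(U_0,U_t)|\le A\|\hat U_t-U_t\|_{L^2}$. By stationarity, $\mathrm{Var}(\sum_{t=1}^{T_1}U_t)\le T_1A^2(1+16\rho)$. Combining the two estimates proves the claim. ∎

Let $\mathcal E$ be the event that all initial entries of $W_{Q,h},W_{K,h},v_h$ have magnitude at most $\eta Z^2$, and that
$$\max_h\tau_h^{-1}\le\Lambda^2H,\qquad \sum_h\|p_h\|^2\le\Lambda^4Hd,\qquad \frac1m\sum_n\|u_n\|^2\le\frac{\Lambda^2H}{(\eta T_1)^2}.\tag{2}$$
Each $\tau_h^{-1}$ is distributed as $|N(0,\Lambda^2)|$. Markov's inequality gives $\mathbb P(\mathcal E)=1-O(\Lambda^{-2})$. Since $\mathbb E\|X\|_F^2\le R^2dL$ and $BR^2d\le T$, it also gives
$$BT\cdot\mathbb P(\|X\|_F>Z^2)\le Z^{-2}.\tag{3}$$

**Lemma B.3.** On $\mathcal E$, the following hold at all times $t\le T$, with or without dropout.

1. $\|v_h\|\le\eta Z^C$, and $|\langle w,o(X)\rangle|\le\eta Z^C(1+\|X\|_F)$ for every $X$.
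2. $\|\tilde z_h(X)-z\|\le\eta Z^C$ whenever $\|X\|_F\le Z^2$.

*Proof.* By Lemma B.1, each trainable attention entry stays below $\eta Z^2+\eta AT\le2\eta Z^2$ in magnitude. The quantities $d,H,m_k,|w_h|,\|p_h\|$ are at most $Z^C$, and $\tilde z_h$ is a convex combination of the tokens. This proves part 1.

If $\|X\|_F\le Z^2$, all attention logits have magnitude at most $\eta Z^C\le1$. Each softmax vector is then within $O(\eta Z^C)$ of uniform in $\ell_1$, which proves part 2. ∎

## C Gradient

In Stage I we have $a=0$. The gradient with respect to $v_h$ at step $t$ is therefore
$$\frac{w_h}B\sum_{i=1}^B\ell'(y_if(X_i))\,\chi_{i,h}\,y_i\big(\tilde z_h(X_i)+p_h\big)=-\frac{w_h}{2B}\big(G_{t,h}+\Delta_{t,h}\big),\tag{4}$$
where $G_{t,h}=\sum_i\chi_{i,h}y_i(z_i+p_h)$ and the identity defines $\Delta_{t,h}$.

Since $|2\ell'(x)+1|\le|x|/2$, Lemma B.3 gives $\|\Delta_{t,h}\|_\infty\le\eta Z^C$ on $\mathcal E$, provided that every example in the batch has $\|X_i\|_F\le Z^2$. By homogeneity, the Adam step on $v_h$ is, coordinatewise,
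$$v_h^{(t)}-v_h^{(t-1)}=\eta\operatorname{sgn}(w_h)\,\hat U_t(G_{\cdot,h}+\Delta_{\cdot,h};\tau_h).\tag{5}$$
Because $a=0$, the attention parameters up to time $T_1$ are independent of all $u_n$ and $b_n$.

For the second layer, put $\theta=a/\sqrt m$, and let $\gamma_t$ be the mini-batch gradient with respect to $\theta$. In both stages $\|\gamma_t\|\le1$, and each gradient entry with respect to $a$ has magnitude at most $1/m$. In Stage II, therefore,
$$\theta_{t,n}=\theta_{t-1,n}-\alpha\,\frac{\varepsilon}{\varepsilon+r_{t,n}}\,\hat{\mathsf m}_t(\gamma_{\cdot,n}),\qquad 0\le r_{t,n}\le\frac1m.\tag{6}$$

## D Proofs

### D.1 Proof of Lemma 4.1

Write $\mathsf m=\mathsf m_0$, $\mathsf r=\mathsf r_0$, $\tau_0=\sqrt{(1-\beta_2)/s}$ and $D_*=\sup_{\tau\ge\tau_0}|D(\tau)|$.

*Step 1: analytic continuation.* The function
$$F(\zeta)=\mathbb E\,\frac{\mathsf m}{\mathsf r+\tau_0+\zeta}$$
is analytic off the negative real axis. On the positive real axis, $|F|\le D_*$. For $x>0$ and $|\arg\zeta|\le9\pi/10$, we have $|x+\zeta|\ge x\sin(\pi/10)$. Hence $|F|\le4A$ on this sector, by Lemma B.1. Hadamard's three-lines theorem in the variable $\log\zeta$ gives
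$$|F(\zeta)|\le D_*^{1/9}(4A)^{8/9}\le4AD_*^{1/9}\qquad\text{when }|\arg\zeta|=4\pi/5.\tag{7}$$

*Step 2: passing to a Laplace transform.* Let $0<\sigma\le\tau_0^{-2}$ and $\phi(\zeta)=\exp(-\sigma(\zeta-\tau_0)^2)$. Since $\cos(2\pi/5)>0.3$, on the sector $S=\{|\arg\zeta|\le\pi/5\}$ we have
$$|\phi(\zeta)|\le\exp\big(-0.3\,\sigma|\zeta|^2+2\sqrt\sigma\,|\zeta|\big).$$
Apply Cauchy's formula at the point $\mathsf r+\tau_0$, multiply by $\mathsf m$, and take expectations. This gives
$$\mathbb E\big[\mathsf m\,e^{-\sigma\mathsf r^2}\big]=-\frac1{2\pi\mathrm i}\int_{\partial S}\phi(\zeta)F(-\zeta)\,d\zeta .$$
Fubini's theorem applies because $|\mathsf m/(\mathsf r+\tau_0-\zeta)|\le4A$ on $\partial S$. Using (7) and $\pi^{-1}\int_0^\infty e^{-0.3t^2+2t}dt\le30$, we obtain
$$\big|\mathbb E[\mathsf m\,e^{-\sigma\mathsf r^2}]\big|\le120A\,\sigma^{-1/2}D_*^{1/9}.\tag{8}$$

*Step 3: removing momentum.* Take $\sigma=s/(1-\beta_2)$. By independence of the gradients,
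$$\mathbb E\big[\mathsf m\,e^{-\sigma\mathsf r^2}\big]=(1-\beta_1)\Pi(s)Q(s),\qquad Q(s)=\sum_{i\ge0}\beta_1^i\frac{W(\beta_2^is)}{M(\beta_2^is)}.$$
We have $Q(s)-\beta_1Q(\beta_2s)=W(s)/M(s)$ and $\Pi(s)=M(s)\Pi(\beta_2s)$. Therefore
$$W(s)\Pi(\beta_2s)=\Pi(s)Q(s)-\beta_1M(s)\,\Pi(\beta_2s)Q(\beta_2s).$$
Apply (8) at $\sigma$ and at $\beta_2\sigma$. The claimed inequality follows from $M(s)\le1$, $\beta_1\le\sqrt{\beta_2}$ and $\sigma\ge s$.

*Step 4: symmetry.* If $G$ is symmetric, then $D\equiv0$ because $U_0$ is odd. Conversely, $D\equiv0$ implies $W\equiv0$. Now $W$ is the Laplace transform, in the variable $x^2$, of the finite signed measure $x\,[\mathbb P(G\in dx)-\mathbb P(-G\in dx)]$ on $(0,\infty)$. By uniqueness of Laplace transforms, this measure vanishes. ∎

### D.2 Proof of Theorem 3.3

**Part 1.** If $z_j$ is independent of the balanced label, then (1) is symmetric, so $D_j\equiv0$.

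Now suppose that $z_j$ has an exponential moment and that $j$ is not $\Lambda$-visible for any $\Lambda$. Then $D_j(p,\tau)$ does not depend on $p$. We show that $j\notin J$.

Write the independent copies of (1) as $g_t=pN_t+g^0_t$, where $N_t=\sum_i\chi_iy_i$ is symmetric. Almost surely $\mathsf r_0(N)>0$ and $\mathsf r_0(g^0)<\infty$. Hence, as $p\to\infty$,
$$U_0(g;\tau)=U_0(N+g^0/p;\ \tau/p)\longrightarrow \mathsf m_0(N)/\mathsf r_0(N).$$
The limit has mean zero, so bounded convergence gives $D_j\equiv0$. By Lemma 4.1, the variable (1) is symmetric for every $p$.

Thus $\varphi^B$ is real, where $\varphi=\mathbb E\exp(\mathrm i\omega\chi y(z_j+p))$. For $|p|\le1$ and all sufficiently small $|\omega|$, we have $\varphi\neq0$ and $|\arg\varphi|<\pi/B$. So $\varphi$ is real, which means that
$$\operatorname{Im}\big(e^{\mathrm i\omega p}\,\mathbb E[y\,e^{\mathrm i\omega z_j}]\big)=0 .$$
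Varying $p$ shows that $\mathbb E[y\,e^{\mathrm i\omega z_j}]=0$ for all small $\omega$. This function is analytic in a strip around the real axis, so it vanishes identically. The two class-conditional laws of $z_j$ coincide, and $j\notin J$.

**Part 2.** Put $s=\Gamma^2$ and $\psi(x)=xe^{-sx^2}$. For the variable (1), $W(s)$ equals $W_p:=q\,\mathbb E[y\,\psi(z_j+p)]$.

*Choosing the offset.* Since $\mathbb Ey=0$, the hypothesis gives $1/\Gamma\le|\omega|R$, so $|\omega|\ge\Gamma^{-2}$. Taking the Fourier transform in $p$,
$$\int|W_p|\,dp\ \ge\ q\,\big|\mathbb E[y\,e^{\mathrm i\omega z_j}]\big|\,\frac{\sqrt\pi\,|\omega|}{2s^{3/2}}\,e^{-\omega^2/(4s)}\ \ge\ \tfrac12\Gamma^{-7}.$$
Also, $\int|p||W_p|\,dp\le R\int|\psi|+\int|x\psi|\le2/\Gamma$. The region $|p|>\Gamma^7$ therefore contributes at most $\Gamma^{-7}/4$ to the first integral. Hence some $|p|\le\Gamma^7$ has $|W_p|\ge\Gamma^{-15}$. Fix this $p$, and note that $\mathbb EG^2\le\Gamma^{15}$.

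*Bounding the product.* By Cauchy–Schwarz,
$$W(s)^2\le M(s)\,\mathbb E[G^2e^{-sG^2}]\le M(s)/s.$$
In addition, $G=0$ with probability at least $1-q$. Thus
$$M(s)\ge M_0:=\max\{\Gamma^{-28},\,1-q\}.$$
Let $K=\lfloor18\log\Gamma/\log(1/\beta_2)\rfloor$. Since $M$ is decreasing, each of the first $K$ factors of $\Pi(\beta_2s)$ is at least $M_0$. By Jensen's inequality, the product of the remaining factors is at least $\exp(-\beta_2^{K+1}\Gamma^{18})\ge1/e$. Lemma 4.1 now gives
$$\sup_{\tau\ge\Gamma^{-3/2}}|D_j(p,\tau)|\ge\kappa:=\big(\Gamma^{-20}M_0^K\big)^9 .$$
Choose $\tau\ge\Gamma^{-3/2}$ with $|D_j(p,\tau)|\ge\kappa/2$. Since $|D_j(p,\tau)|\le\mathbb E|G|/\tau$, we have $\tau\le2\Gamma^8/\kappa$.

*Choosing the second offset.* For $p'>0$, compare the sequence $\chi y(z_j+p')$ with the symmetric sequence $\chi yp'$. We have $\mathbb E[\mathsf r_0(\chi z_j)\mid\chi]\le R\,\mathsf r_0(\chi)$. Lemma B.1 therefore gives
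$$|D_j(p',\tau)|\le2A\,\mathbb E\,\frac{\mathsf r_0(\chi z_j)}{p'\,\mathsf r_0(\chi)+\tau}\le\frac{2AR}{p'} .$$
For $p'=8\Gamma^2/\kappa$, this is at most $\kappa/4$. Hence $j$ is $(2\Gamma^8/\kappa)$-visible. Substituting the values of $\kappa$, $M_0$ and $K$ proves the claim. ∎

### D.3 Stage I

**Proof of Lemma 4.2.** By (3), all examples satisfy $\|X\|_F\le Z^2$, except with probability $Z^{-2}$. On this event and $\mathcal E$, equation (5) and Lemma B.1 give, coordinatewise,
$$\mathbf e_h=\frac{v_h^{(0)}}{\eta T_1}+\Big(\frac{\operatorname{sgn}(w_h)}{T_1}\sum_{t=1}^{T_1}\hat U_t(G_{\cdot,h};\tau_h)-\mathbf d_h\Big)+O(\eta Z^C).$$
The first term has expected squared norm $d/T_1^2$. The last term is negligible when $C_5$ is large.

For the middle term, condition on an initialization in $\mathcal E$. The vectors $G_{t,h}$ are then independent over $t$. Their $j$-th coordinates have law (1), with $L^2$ norm at most $B(R+|p_{h,j}|)$. Lemma B.2 and (2) bound the expected sum of squares over $h$ and $j$ by $\Lambda^{C'}d/T_1$. Markov's inequality finishes the proof. ∎

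**Proof of Lemma 4.3.** The entries of $\mathbf D$ are bounded by $A$, which gives the upper bound.

Fix $j\in J$ and a triple $(p,p',\tau)$ from Definition 3.2. By Lemma B.1, $D_j$ is $4\Lambda^3$-Lipschitz in each argument on $\{\tau\ge1/(2\Lambda)\}$. The difference in Definition 3.2 therefore stays above $1/(2\Lambda)$ when each member of the triple moves by at most $\Lambda^{-5}$.

On these neighborhoods, the densities of $p_{h,j}$ and $\tau_h$ are at least $\Lambda^{-C}$. Writing a variance as half the mean squared difference of two independent copies gives
$$\mathbb E\,\mathrm{Var}(\mathbf d_{h,j}\mid w_h)\ge\Lambda^{-C}.$$
Given $w_h$, the entries of $\mathbf d_h$ are independent. Hence the second-moment matrix $\Sigma$ of a row of $\mathbf D$ satisfies $\Sigma\succeq\Lambda^{-C}I$.

The rows are independent and identically distributed, so
$$\mathbb E\|H^{-1}\mathbf D^\top\mathbf D-\Sigma\|_F^2\le k^2A^4/H.$$
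For large $C_1$, with probability $1-O(\Lambda^{-2})$ we get $\mathbf D^\top\mathbf D\succeq\frac12H\Lambda^{-C}I\succeq\Lambda^7I$. ∎

### D.4 Stage II

**Proof of Lemma 4.4.** Condition on $w$, the offsets and the attention trajectory of Stage I, and suppose that the conclusions of Lemmas 4.2 and 4.3 hold. By Appendix C, the pairs $(u_n,b_n)$ keep their initial law. Define
$$\omega_n=\eta T_1\mathbf D^\top u_n,\qquad b_n'=b_n+\sum_hu_{n,h}\langle v_h^{(T_1)},p_h\rangle\pmod{2\pi}.$$
These variables are independent, with $\omega_n\sim N(0,\mathbf D^\top\mathbf D)$ and $b'_n$ uniform.

Let $\Phi^\circ_n(X)=m^{-1/2}\cos(\langle\omega_n,z_J\rangle+b_n')$. When (2) holds,
$$\mathbb E_X\|\Phi-\Phi^\circ\|\le\Lambda\sqrt H\,\Big(\sum_h\mathbb E\langle\mathbf e_h,z\rangle^2\Big)^{1/2}\le\Lambda^{C'}\sqrt{d/T_1}.\tag{9}$$

*Smoothing the target.* Let $g_1(x)=g(x)\max\{0,\min\{1,2-\|x\|/\Lambda^3\}\}$. This function is $2\Lambda$-Lipschitz. Since $\mathbb P(\|z_J\|>\Lambda^3)\le\Lambda^{-3}$, we have $\mathbb E|g_1(z_J)-g(z_J)|\le\Lambda^{-2}$.

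Let $g_2$ be the convolution of $g_1$ with $N(0,\Lambda^{-7}I)$. Then $\|g_2-g_1\|_\infty\le2\Lambda^{-2}$. By Fourier inversion,
$$g_2(x)=\int c(\omega)e^{\mathrm i\langle\omega,x\rangle}d\omega,\qquad |c(\omega)|\le\Lambda(4\Lambda^3)^k\exp\big(-\tfrac12\Lambda^{-7}\|\omega\|^2\big).$$

*Sampling the integral.* By Lemma 4.3, the density $\mu$ of $\omega_n$ satisfies
$$\mu(\omega)\ge(2\pi HkA^2)^{-k/2}\exp\big(-\tfrac12\Lambda^{-7}\|\omega\|^2\big).$$
Thus $2|c|/\mu\le N_*:=\Lambda^{C'k}$ everywhere. Set
$$\theta_n^\star=\frac{2|c(\omega_n)|}{\sqrt m\,\mu(\omega_n)}\cos\big(b_n'-\arg c(\omega_n)\big),$$
so that $\|\theta^\star\|\le N_*$.

For each $X$, the quantity $\langle\theta^\star,\Phi^\circ(X)\rangle$ is an average of $m$ independent terms, each bounded by $N_*$ and with mean $g_2(z_J)$. Its mean absolute error is at most $N_*/\sqrt m\le\Lambda^{-4}$. For large $C_4$, Markov's inequality and (9) give
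$$\mathbb E_X|\langle\theta^\star,\Phi(X)\rangle-g(z_J)|=O(\Lambda^{-2})$$
with probability $1-O(\Lambda^{-2})$. The claim follows because $\ell$ is $1$-Lipschitz. ∎

**Proof of Lemma 4.5.** Condition on the whole history up to time $T_1$, with $\mathcal E$ holding. Put $\mathcal T=\alpha T_2=\Lambda^{C_2k}$ and $\nu=\Lambda^{-C_4k/2}$.

*The features barely move.* Let $\Phi_t$ be defined like $\Phi$, with the true output $o^{(t)}$ in place of $\bar o$. For $T_1\le t\le T$ and $\|X\|_F\le Z^2$, Lemmas B.1 and B.3 give
$$|o_h^{(t)}-\bar o_h|\le\eta AT_2\sqrt d\,\|z+p_h\|+\eta^2Z^C .$$
We use (2), (3) and $\mathbb E\|z\|\le R\sqrt d$, together with $\|\Phi_t\|,\|\Phi\|\le1$. For large $C_4$ and $C_5$, these give
$$\mathbb E_X\|\Phi_t-\Phi\|\le\Lambda^{C'}\frac{T_2d}{T_1}+\eta Z^C+2Z^{-2}\le\nu .$$
Lemma B.3 also gives $\mathbb E_X|\langle w,o^{(t)}\rangle|\le\nu$, and (6) gives $\|\theta_t\|\le\mathcal T$. Hence
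$$\mathbb E_X\big|f^{(t)}(X)-\langle\theta_t,\Phi(X)\rangle\big|\le\nu(1+\mathcal T).\tag{10}$$
It follows that the conditional mean of $\gamma_{t+1}$ is within $\nu(2+\mathcal T)$ of $\nabla\mathcal R(\theta_t)$.

*Removing momentum.* Let $P_0=0$ and $P_t=\beta_1P_{t-1}+(1-\beta_1)\gamma_t$, so that $\|P_t\|\le1$. By (6), for $t>T_1$,
$$\|\theta_t-\theta_{t-1}+\alpha P_t\|\le\alpha\big((m\varepsilon)^{-1}+\beta_1^{T_1}\big)\le2\alpha\nu .$$
Define $Y_t=\theta_t-\frac{\alpha\beta_1}{1-\beta_1}P_t$. Then $\|Y_t-\theta_t\|\le\alpha\Lambda$ and $\|Y_t-Y_{t-1}+\alpha\gamma_t\|\le2\alpha\nu$.

The function $\mathcal R$ is convex, $1$-Lipschitz and $\frac14$-smooth. We can therefore write
$$Y_t=Y_{t-1}-\alpha\nabla\mathcal R(Y_{t-1})-\alpha\xi_t-\alpha E_t .$$
Here $\xi_t$ is a martingale difference with $\mathbb E\|\xi_t\|^2\le1$, and $\|E_t\|\le E_*:=\nu(4+\mathcal T)+\alpha\Lambda$.

*Comparison with gradient descent.* Let $\bar\theta_t$ follow gradient descent on $\mathcal R$ with step $\alpha$, starting from $\bar\theta_{T_1}=0$. The gradient step is nonexpansive. Thus $x_t=\|Y_t-\bar\theta_t\|_{L^2}$ satisfies
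$$x_t\le\sqrt{x_{t-1}^2+\alpha^2}+\alpha E_*,\qquad x_{T_1}\le\alpha\Lambda .$$
By induction, $x_{T_1+i}\le\alpha\Lambda+\alpha\sqrt i+\alpha iE_*$. Choosing $C_3$ and then $C_4$ large gives
$$\|\theta_T-\bar\theta_T\|_{L^2}\le2\alpha\Lambda+\sqrt{\alpha\mathcal T}+\mathcal TE_*\le\Lambda^{-3}.$$
So $\|\theta_T-\bar\theta_T\|\le\Lambda^{-2}$ with probability at least $1-\Lambda^{-2}$.

The standard bound for gradient descent on a smooth convex function gives $\mathcal R(\bar\theta_T)\le\mathcal R(\theta^\star)+\|\theta^\star\|^2/(2\mathcal T)$ for every $\theta^\star$. Combining this with (10) proves the lemma. ∎

### D.5 Proofs of Theorem 3.4 and Its Corollaries

**Proof of Theorem 3.4.** Choose $g\in\mathcal G_\Lambda$ within $\Lambda^{-2}$ of the infimum. Apply Lemma 4.5 to the vector $\theta^\star$ from Lemma 4.4, with $C_2\ge2C'+2$. The excess loss and the failure probability are both $O(\Lambda^{-2})$, and hence at most $1/\Lambda$. ∎

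**Proof of Corollary 3.5.** By Theorem 3.3, all relevant coordinates are $\Lambda$-visible once $\Lambda$ exceeds a threshold independent of $d$. Bounded Lipschitz functions approach the smallest logistic loss attainable from $z_J$. To see this, truncate the conditional log-odds and approximate the result in $L^1$.

Theorem 3.4 therefore gives, for a fixed large $\Lambda$, a logistic loss arbitrarily close to this optimum. To pass to classification error, we show that $f^{(T)}$ is close to a function of $z_J$. On the same event, (9) and (10) show that $f^\circ=\langle\theta_T,\Phi^\circ\rangle$ satisfies
$$\mathbb E|f^{(T)}-f^\circ|\le\Lambda^{-2}.$$

Let $\pi_+=\mathbb P(y=1\mid z_J)$ and $\hat\pi_+=1/(1+e^{-f^\circ})$. The excess logistic loss of $f^\circ$ is a mean Kullback–Leibler divergence. By Pinsker's inequality, $\mathbb E|\hat\pi_+-\pi_+|\to0$ as $\Lambda\to\infty$, uniformly in $d$. It follows that $\operatorname{sgn}f^\circ$ approaches the optimal error based on $z_J$.

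It remains to check that $f^{(T)}$ and $f^\circ$ rarely disagree in sign, apart from disagreements that do not increase the error. On $\{\pi_+\ne1/2\}$ this follows from the two approximations above. On the tie set $\{\pi_+=1/2\}$, other coordinates could be jointly informative about $y$, so we specify how near-ties are broken. The classifier is
$$\operatorname{sgn}\big(f^{(T)}(X)+\vartheta\big),\qquad \vartheta\sim\mathrm{Unif}[-1/\Lambda,1/\Lambda],$$
with $\vartheta$ drawn independently at prediction time. It disagrees with $\operatorname{sgn}(f^\circ+\vartheta)$ with probability at most $\frac\Lambda2\,\mathbb E|f^{(T)}-f^\circ|\le1/\Lambda$. The latter classifier depends on the example only through $z_J$, and has excess error at most $2\,\mathbb E|\hat\pi_+-\pi_+|+1/\Lambda$. Taking $\Lambda$ large proves the claim.

If $y$ depends on $X$ only through $z_J$, Pinsker's inequality applies directly to $f^{(T)}$, and no tie-breaking is needed. ∎

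**Proof of Corollary 3.6.** *Part 1.* The labels are balanced by symmetry, and we may take $R=1$. As $d\to\infty$, the variable $\sqrt{dL}\,z_j\bmod1$ converges to the uniform law and $\xi\to0$. With $\omega=2\pi\sqrt{dL}$, this gives $\mathbb E[y\sin(\omega z_j)]\to2/\pi$. Hence $J=\{j\}$, and part 2 of Theorem 3.3 applies with $\Gamma=\omega$.

Let $g(x)=K_0\sin(\omega x)$, which is $O(\sqrt d)$-Lipschitz. Its logistic loss converges to $\int_0^1\ell(K_0|\sin2\pi t|)\,dt$. This is below $\delta/4$ for a large constant $K_0$. The classification error of $\operatorname{sgn}f$ is at most $L_{\mathcal D}(f)/\log2$, so Theorem 3.4 gives the claim.

*Part 2.* We use the following case of the main theorem of Bruna et al. (2021). In their normalization it has $\gamma=\sqrt{2\pi d}\ge2\sqrt d$ and $\beta=\sqrt{2\pi/d}$.

> Let $e$ be a uniformly random unit vector in $\mathbb R^d$. Consider independent samples $(x,t)$, where $x\sim N(0,I_d)$, $t=\sqrt d\,\langle e,x\rangle+\xi\bmod1$ and $\xi\sim N(0,1/d)$. Suppose that a polynomial-time algorithm distinguishes these, with inverse-polynomial advantage, from samples in which $t$ is uniform and independent of $x$. Then GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.

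Given a sample $(x,t)$, set $y=\operatorname{sgn}\sin(2\pi t)$. Draw $L-1$ further standard Gaussian vectors. Mix them with $x$ by a fixed orthogonal $L\times L$ matrix, to obtain independent standard Gaussian tokens with $\sqrt L\,z=x$. Train the learner on such examples, and accept if it predicts the label of one more example.

In the first case, the examples are a rotation of those in the corollary. By equivariance, the acceptance probability is at least $\frac12+d^{-c}$. In the second case, the test label is independent of everything the learner sees, so the acceptance probability is $\frac12$. This is the required distinguisher. ∎
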